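# An Interpolation Approach to Spectral Off-Policy Evaluation for POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit off-policy evaluation (OPE) in Partially Observable Markov Decision Processes whose logged actions were chosen by looking at the hidden state. Nair and Jiang [2021] write the reward distribution of an evaluation policy in terms of moment matrices of multi-step histories and futures. Some of these matrices are interventional, and the original proof identifies them by recovering latent parameters from eigenvectors. We give a short proof that recovers no latent parameters. One cancellation identity yields the formula. Lagrange interpolation then shows that each interventional matrix equals its observational counterpart multiplied by a polynomial in an observable matrix, with coefficients given by a linear system. The argument also proves their one-step and multi-step-history theorems, and it works under a weaker distinctness condition.

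## 1 Introduction

Off-policy evaluation asks how well an *evaluation policy* would perform when the only data come from a different *behavior policy*. The question arises whenever a new decision rule is too risky to try, as with a treatment plan that must be assessed from hospital records. Such records are often confounded, because the physician acted on information that was never written down. Tennenholtz et al. [2020] model this by a Partially Observable Markov Decision Process (POMDP) in which the behavior policy sees the hidden state and the evaluation policy does not. They identify the policy value using two consecutive observations as proxies for the state.

Nair and Jiang [2021] generalize this result in three stages. Their Theorem 2 replaces invertibility by a rank condition, Theorem 3 uses the whole history as a proxy, and Theorem 4 also uses the whole future. The last stage is the hardest, since the current action affects the future. Its proof relies on an eigendecomposition that reconstructs part of the latent model.

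We prove all three theorems by one elementary argument:

- A single identity between $|\mathcal U|\times|\mathcal U|$ matrices makes the formula telescope, for every choice of proxies and every non-degenerate projection.
- To turn an observed action into a forced one, it suffices to divide by its hidden propensity. When reward probabilities distinguish the states, the inverse propensity is a *polynomial* in the reward probability. This polynomial can be both found and applied using observable matrices alone.
- No eigenvectors are computed, so there are none to normalize, order, or match across actions.

Beyond conditioning on the hidden state, we use only that $CG=I$ implies $GC=I$ for square matrices, and that a polynomial can take prescribed values at distinct points. Appendix A contains the complete proofs. The separate importance sampling results of Nair and Jiang are not treated here.

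## 2 Related Work

**OPE in POMDPs.** The formulas proved here are due to Nair and Jiang [2021], who build on Tennenholtz et al. [2020] and Miao et al. [2018]. Later proofs of identification use bridge functions and extend to continuous spaces [Shi et al., 2022; Bennett and Kallus, 2021; Hong et al., 2024]. Their outcome-side proxy is independent of the action given the confounder, as the current observation is and a multi-step future generally is not. Uehara et al. [2023] use multi-step futures, but with an unconfounded behavior policy. We know of no proof of the multi-step-future theorem other than the original.

**Spectral learning.** Cancelling a change of basis between consecutive observable operators is the standard argument for hidden Markov models [Hsu et al., 2012] and predictive state representations [Boots et al., 2011]. Section 4 applies that argument directly, with a basis that depends on the time and the action. The technique is theirs.

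**Causal effect identification.** The matrix $L$ of Section 5 is the kind of matrix diagonalized by Hu [2008] and Kuroki and Pearl [2014]. Deaner [2023] and Guo et al. [2025] discuss this method, including how latent labels are aligned across treatments. Closest to our use of $L$ are Mazaheri et al. [2025] and Virk et al. [2026], who obtain moments of latent treatment effects from powers of similar operators. Determining an inverse propensity through an observable moment equation is also an established idea [D'Haultfœuille, 2010; Cui et al., 2020; Shi et al., 2022]. Our contribution is to combine these two ideas by seeking the inverse propensity among polynomials in $L$.

## 3 Preliminaries

**POMDPs.** The hidden states $\mathcal U$, observations $\mathcal Z$ and actions $\mathcal A$ are finite sets, rewards are discrete, and $k=|\mathcal U|$. An initial state $u_0$ and a preliminary observation $z_{-1}$ are drawn from some joint law. At each step $i=0,\dots,H$, we draw $z_i\sim O(\cdot|u_i)$, then an action $a_i$ from the policy, then $r_i\sim R(\cdot|u_i,a_i)$ and $u_{i+1}\sim T(\cdot|u_i,a_i)$. Each draw depends on earlier ones only through its stated arguments.

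**Policies.** The behavior policy draws $a_i\sim\pi_b^{(i)}(\cdot|u_i)$. The evaluation policy draws $a_i\sim\pi_e^{(i)}(\cdot|h_i^o)$, where $h_i^o=(z_0,a_0,\dots,a_{i-1},z_i)$. We set $h^o_{-1}=z_{-1}$. The two policies induce laws $P^b$ and $P^e$. We write $P^b(\,\cdot\,\|a_i)$ for the law obtained when the action at step $i$ is forced to be $a_i$ and all other actions follow $\pi_b$. For $\tau=(z_0,a_0,\dots,z_t,a_t)$, let $\Pi_e(\tau)=\prod_{i=0}^t\pi_e^{(i)}(a_i|h_i^o)$.

**Proxies.** A *past proxy* $x_i\in\mathcal X_i$ is any function of $h^o_{i-1}$. A *future proxy* $f_i\in\mathcal F_i$ is any function of $(z_i,z_{i+1},a_{i+1},\dots,z_H,a_H)$. Nair and Jiang use the following choices.

| Their result | $x_i$ | $f_i$ |
|---|---|---|
| Theorem 2 | $z_{i-1}$ | $z_i$ |
| Theorem 3 | $h^o_{i-1}$ | $z_i$ |
| Theorem 4 | $h^o_{i-1}$ | $(z_i,z_{i+1},a_{i+1},\dots,z_H,a_H)$ |

Sets inside a probability index rows and columns, with $U_i$ standing for the values of $u_i$. Thus $P^b(\mathcal F_i,a_i,\mathcal X_i)$ has $(f,x)$ entry $P^b(f_i=f,a_i,x_i=x)$. Past proxies always index columns, so $P^b(\mathcal X_i)$ is a row vector. The all-ones column vector is $\mathbf 1$, and $^+$ denotes the Moore–Penrose inverse.

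**Problem.** Fix $t\le H$. We want to express $P^e(r_t)$ through the *observable law*, meaning the law of observations, actions and rewards under $P^b$. Doing so for every $t$ gives the value of $\pi_e$. For fixed $\tau$ and $r_t$, which we suppress in the notation, define

$$
\begin{aligned}
S_i&=P^b(\mathcal F_i,a_i,\mathcal X_i), &
c&=P^b(r_t,z_t,a_t,\mathcal X_t),\\
J_0&=P^b(\mathcal F_0\,\|\,a_0), &
J_i&=P^b(\mathcal F_i,z_{i-1},a_{i-1},\mathcal X_{i-1}\,\|\,a_i)\quad(i\ge1).
\end{aligned}
$$

These are the *joint forms*. To obtain the *conditional forms*, divide every column indexed by $x\in\mathcal X_j$ by $P^b(a_j,x_j=x)$. If that probability is zero, the column is already zero and is left unchanged. This scaling is observable and preserves rank.

### 3.1 The Eigendecomposition Proof

We recall the original argument for comparison only. For each choice of proxies, it derives two identities for products of consecutive latent matrices using a singular value decomposition, and chains them by induction.

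For multi-step futures it must also identify $J_i$. It builds two bordered moment matrices, establishes their ranks, and selects $k$ columns by Gaussian elimination. It then diagonalizes their quotient, orders and normalizes the eigenvectors, and reconstructs the omitted columns. Finally, it pseudoinverts the recovered latent matrix and sums the results over actions.

That last sum needs the same labeling of the states for every action. Sorting the states by reward probability separately for each action does not ensure this, so a further matching step is required. Lemma 2 below, together with interpolation, replaces this whole reconstruction.

## 4 Cancelling the Hidden State

The product formula requires only a rank condition.

**Assumption 1.** $\operatorname{rank}(S_i)=k$ for all $i\le t$ and $a_i\in\mathcal A$.

For the three rows of the table, this follows from Assumptions 2, 3 and 4 of Nair and Jiang, respectively. For each pair $(i,a_i)$, let $M_i$ be any $k\times|\mathcal F_i|$ matrix with $\operatorname{rank}(M_iS_i)=k$. One example is a matrix that selects $k$ independent rows of $S_i$. Put

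$$M_i'=(M_iS_i)^+,\qquad N_i=M_i'M_i .$$

**Theorem 1.** *Under Assumption 1, for every such choice of the $M_i$, and in either the joint or the conditional form,*

$$P^e(r_t)=\sum_{\tau}\Pi_e(\tau)\;c\,(N_tJ_t)(N_{t-1}J_{t-1})\cdots(N_0J_0).\tag{1}$$

**Remark 1 (One-step futures).** Regrouped, the matrix product in (1) takes the form used by Nair and Jiang:

$$c\,M_t'\prod_{i=t-1}^{0}\big(M_{i+1}J_{i+1}M_i'\big)\,M_0J_0 .$$

If $f_i=z_i$, forcing $a_i$ has no effect on $J_i$, because $z_i$ is drawn first. Then $J_0=P^b(Z_0)$ and $J_{i+1}=P^b(Z_{i+1},z_i,a_i,\mathcal X_i)$ are observable. The choices $x_i=z_{i-1}$ and $x_i=h^o_{i-1}$ give exactly their Theorems 2 and 3.

Two latent matrices explain the formula. Let $B_i=P^b(U_i,a_i,\mathcal X_i)$, with its columns scaled as above in the conditional form. Let column $u$ of $F_i$ be the law of $f_i$ when the process starts at $u_i=u$, takes action $a_i$, and follows $\pi_b$ afterwards.

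**Lemma 1.** *Under Assumption 1, $B_iN_iF_i=I_k$.*

In (1), the factor to the left of $N_i$ ends in $B_i$, and the factor to its right begins with $F_i$. Lemma 1 therefore removes the proxies and the behavior policy together (see Appendix A.1 for both proofs).

## 5 Multi-Step Futures

For a general future proxy, it remains to identify the $J_i$. We use the same condition as Nair and Jiang (their Assumption 5).

**Assumption 2.** For every action $a$ there is a reward value $r$ for which the $k$ numbers $R(r|u,a)$, $u\in\mathcal U$, are distinct.

We work in the joint form, from which the conditional form follows by observable scaling. Let $\tilde J_i$ be the version of $J_i$ in which $a_i$ is observed instead of forced:

$$\tilde J_0=P^b(\mathcal F_0,a_0),\qquad \tilde J_i=P^b(\mathcal F_i,a_i,z_{i-1},a_{i-1},\mathcal X_{i-1})\quad(i\ge1).$$

Given $i$, $a_i$ and a reward value $r$, define the observable matrices

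$$Q=P^b(\mathcal F_i,\,r_i=r,\,a_i,\,\mathcal X_i),\qquad L=QN_i .$$

**Theorem 2.** *Under Assumptions 1 and 2, for each $i\le t$ and $a_i$ there are a reward value $r$ and a polynomial $p$ of degree less than $k$ such that*

$$\mathbf 1^{\top}p(L)\,S_i=P^b(\mathcal X_i).\tag{2}$$

*Every pair $(r,p)$ that satisfies (2) gives*

$$J_i=p(L)\,\tilde J_i.\tag{3}$$

*Hence the observable law determines every factor of (1).*

For each $r$, equation (2) is a linear system in the $k$ coefficients of $p$. Any solution will do, so one need not know in advance which reward value satisfies Assumption 2.

**Remark 2 (The original statement).** Theorem 1 in conditional form and Theorem 2 together give Theorem 4 of Nair and Jiang. Their last factor is printed as $M_{0,a_0}P^b(Z_0)$, whose dimensions do not match for multi-step futures. The correct vector is $J_0=P^b(\mathcal F_0\|a_0)$. It reduces to $P^b(Z_0)$ for one-step futures and is identified by (3).

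The proof uses two diagonal matrices indexed by the hidden state:

$$D=\operatorname{diag}\big(\pi_b^{(i)}(a_i|u)\big),\qquad \Delta=\operatorname{diag}\big(R(r|u,a_i)\big).$$

**Lemma 2.** *Under Assumption 1, $D$ is invertible. For every $r$ and every polynomial $p$, we have $p(L)F_i=F_i\,p(\Delta)$, and (2) holds if and only if $p(\Delta)=D^{-1}$.*

The latent factorizations of $\tilde J_i$ and $J_i$ differ only by the factor $D$, and Lemma 2 shows that $p(L)$ removes it (see Appendix A.2 for both proofs).

**Remark 3 (Weaker conditions).** By Lemma 2 and interpolation, (2) is solvable for a given $r$ exactly when states with equal $R(r|u,a_i)$ also have equal $\pi_b^{(i)}(a_i|u)$. Assumption 2 can therefore be replaced by the solvability of (2), which is weaker and can be checked from the observable law. We also use the rank condition only up to time $t$. Imposing it at time $H$, where the future is just $z_H$, would force the emission matrix to have rank $k$. For $t<H$, our proof does not need that.

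## 6 A Two-State Example

Let $k=2$ and $E=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$. Suppose that $F_i=E$, $P^b(U_i,\mathcal X_i)=E/2$, $D=\operatorname{diag}(\frac12,\frac14)$ and $\Delta=\operatorname{diag}(\frac14,\frac34)$. The observable law supplies $P^b(\mathcal X_i)=(\frac12,\frac12)$ and

$$S_i=\frac1{128}\begin{pmatrix}19&9\\9&11\end{pmatrix},\qquad Q=\frac1{512}\begin{pmatrix}21&15\\15&29\end{pmatrix}.$$

Here $L=QS_i^{-1}$, so for $p(s)=\alpha+\beta s$, equation (2) becomes

$$28\alpha+9\beta=64,\qquad 20\alpha+11\beta=64.$$

The solution is $p(s)=1+4s$. Its values at the hidden reward probabilities $\frac14$ and $\frac34$ are the inverse propensities $2$ and $4$, although none of these four numbers was needed to solve the system.

## 7 Conclusion and Future Work

The spectral OPE formulas of Nair and Jiang follow from one cancellation identity and, for multi-step futures, one interpolation. The proof also gives a procedure that uses only matrix products, pseudoinverses and linear systems. Our results concern the population law. Interpolation becomes ill-conditioned when states have close reward probabilities but different propensities, and a finite-sample comparison with the eigendecomposition estimator remains to be done.

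## A OPE via Cancellation and Interpolation

Let $\mu$ be the column vector giving the law of $u_0$. Define matrices $A_i$ and $V_i$ and a row vector $\rho$ by

$$A_i(u',u)=O(z_i|u)\,T(u'|u,a_i),\qquad \rho(u)=O(z_t|u)\,R(r_t|u,a_t),$$

$$V_0=\mu,\qquad V_i=A_{i-1}B_{i-1}\quad(i\ge1).$$

Given $(u_i,a_i)$, the variables $z_i,r_i,u_{i+1}$ and all later ones are independent of everything before step $i$. Their conditional law is the same whether $a_i$ was forced or drawn from $\pi_b$, because $\pi_b$ looks only at $u_i$. In particular, $V_i=P^b(U_i,z_{i-1},a_{i-1},\mathcal X_{i-1})$ for $i\ge1$, and forcing the later action $a_i$ does not change this matrix. Summing over the hidden state gives

$$S_i=F_iB_i,\qquad J_i=F_iV_i,\qquad c=\rho B_t.\tag{4}$$

These identities also hold in the conditional form, which scales the columns on both sides equally.

### A.1 Cancelling the Hidden State

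**Proof of Lemma 1.** Since $M_iS_i$ has full row rank,

$$(M_iF_i)(B_iM_i')=(M_iS_i)(M_iS_i)^+=I_k.$$

Both factors on the left are $k\times k$, so they are inverses of each other. Hence $B_iN_iF_i=(B_iM_i')(M_iF_i)=I_k$. ∎

**Proof of Theorem 1.** By (4) and Lemma 1,

$$
\begin{aligned}
c\,(N_tJ_t)\cdots(N_0J_0)
&=\rho\,(B_tN_tF_t)\,A_{t-1}\,(B_{t-1}N_{t-1}F_{t-1})\cdots A_0\,(B_0N_0F_0)\,\mu\\
&=\rho A_{t-1}\cdots A_0\,\mu .
\end{aligned}
$$

Multiplying by $\Pi_e(\tau)$ and expanding the matrix product gives

$$\sum_{u_0,\dots,u_t}\mu(u_0)\,R(r_t|u_t,a_t)\prod_{i=0}^{t}O(z_i|u_i)\,\pi_e^{(i)}(a_i|h_i^o)\prod_{i=0}^{t-1}T(u_{i+1}|u_i,a_i).$$

This is $P^e(\tau,r_t)$ by the definition of the process. Summing over $\tau$ proves (1). ∎

### A.2 Multi-Step Futures

Let $K=P^b(U_i,\mathcal X_i)$. Given $u_i=u$ and the past, the action $a_i$ is drawn with probability $D_{uu}$. Given $(u_i,a_i)$, the reward $r_i$ is independent of $(x_i,f_i)$. Therefore

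$$B_i=DK,\qquad \tilde J_i=F_iDV_i,\qquad Q=F_i\Delta B_i.\tag{5}$$

**Proof of Lemma 2.** By Lemma 1, $B_i=DK$ has rank $k$. So $D$ is invertible and the rows of $K$ are linearly independent. Lemma 1 also gives

$$LF_i=F_i\Delta\,(B_iN_iF_i)=F_i\Delta,$$

and hence $p(L)F_i=F_i\,p(\Delta)$ for every polynomial $p$. The columns of $F_i$ sum to one, so (2) reads

$$\mathbf 1^{\top}p(\Delta)DK=\mathbf 1^{\top}K.$$

The rows of $K$ are independent, so this is equivalent to $\mathbf 1^{\top}p(\Delta)D=\mathbf 1^{\top}$. As $p(\Delta)D$ is diagonal, that means $p(\Delta)D=I_k$. ∎

**Proof of Theorem 2.** Choose $r$ as in Assumption 2, so that the diagonal entries of $\Delta$ are distinct. Lagrange interpolation gives a polynomial $p$ of degree less than $k$ with $p(\Delta_{uu})=1/D_{uu}$ for all $u$. By Lemma 2, it solves (2).

Now let $(r,p)$ be any solution of (2). By (5), Lemma 2 and (4),

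$$p(L)\tilde J_i=p(L)F_iDV_i=F_i\,p(\Delta)D\,V_i=F_iV_i=J_i.$$

Equation (2) and the expression $p(L)\tilde J_i$ involve only the observable law, so that law determines $J_i$. The other factors of (1) are observable by definition. ∎
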